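# THE LIMITS OF MOTION INERTIA UNDER LOCAL DIVISIVE NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the temporal-coherence network of Burgi, Yuille and Grzywacz can keep track of a hidden target. We study its continuous-time form with divisive normalization, a uniform background on a disc of velocities, and a target slower than the top speed. For bars, with a noiseless prior and a continuum of velocities, we solve the nonlinear prediction equation exactly. The probability of the true velocity stays below an explicit profile divided by $t$. Sharply tuned targets reach this ceiling asymptotically, whatever their initial strength. For regular solutions in the plane, with isotropic prior noise, we prove that the mean sharpness along the track during an occlusion of duration $T$ is at most of order $\sqrt{E/T}$, plus terms that vanish with the noise. Here $E$ is the initial relative entropy. Without velocity noise, and with small spatial noise, this order is attained by spatially extended initial states.

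## 1 Introduction

A dot that passes behind an occluder is easier to detect when it reappears on its extrapolated path (Watamaniuk and McKee 1995). This is one of several effects, often grouped under the name *motion inertia* (Anstis and Ramachandran 1987), which suggest that the visual system predicts motion. Burgi, Yuille and Grzywacz (2000) modelled them by a network with one column of velocity cells at each image point (see also Yuille *et al.* 1998). Each cell passes its activity along its preferred velocity, and each column is normalized to represent a probability distribution. In their simulations the prediction of a hidden dot fades, which they attribute to the diffusion in the prior. This explanation suggests that a sufficiently precise prior would let the network bridge an arbitrarily wide occluder. Would it?

We know of no earlier analysis of this question. Perrinet and Masson (2012) remarked that the network implementation blurs predictions. They worked instead with one joint distribution of position and velocity, and Khoei *et al.* (2013) simulated interrupted trajectories in that model. Between measurements a joint distribution obeys a linear equation, and with a noiseless prior it carries a target of known velocity forever. Normalizing every column separately makes the equation nonlinear and couples the target to all the other velocities.

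We show that, with division as the normalization, the answer is no. For bars and a noiseless prior we obtain the exact solution and the exact law of decay. For two-dimensional stimuli, including dots, we prove a time-averaged bound that allows for both diffusions, needs no smallness of the stimulus, and remains effective as the noise tends to zero.

Our tools have the following sources. The correspondence used for bars is due to Markov and Krein (Krein and Nudel'man 1977; Kerov 1998). Brenier and Corrias (1998) combined Markov's moment problem with free transport to describe multivalued solutions of Burgers' equation (see also Gosse and Runborg 2008). With finitely many velocities, our change of variables is an analogue of the Riemann invariants of chromatography (Rhee *et al.* 1970). The planar proof uses a multiplier in the spirit of the averaging and moment lemmas of kinetic theory (Golse *et al.* 1988; Lions and Perthame 1992). Those lemmas require a bound on the source term, whereas our multiplier cancels the normalization term exactly.

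Section 2 sets up the framework and Section 3 specifies the two classes of stimuli. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The Theoretical Framework

### 2.1 Background

We take the top speed as unit, so that velocities range over the unit disc $V$. Let $U=1/\pi$ be the uniform density and write $\langle g\rangle=\int_V gU\,dv$. The column at $x\in\mathbb R^2$ holds a probability density $P(x,v,t)$. The target has velocity $v_0$, with $|v_0|<1$.

Without measurements, one step of the discrete network applies the prior and divides each column by its sum. We take as our model the first-order expansion of this step, with isotropic covariances:

$$
\partial_tP+v\cdot\nabla_xP=\epsilon\Delta_xP+\gamma\Delta_vP+\lambda P,\qquad \lambda=\nabla_x\cdot\int_V vP\,dv. \tag{1}
$$

The constants $\epsilon,\gamma\ge0$ measure the noise of the prior in position and velocity. The boundary of $V$ is reflecting. The gain $\lambda(x,t)$ maintains $\int P\,dv=1$.

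Equation 14 of Burgi *et al.* (2000) has $\lambda U$ in place of $\lambda P$, and is the linearization of Equation 1 about $U$. We return to it in Section 4.4.

### 2.2 Sharpness and Evidence

We measure the *sharpness* of a column by its squared Hellinger distance from the background,

$$
S(x,t)=2-2\int\sqrt{PU}\,dv .
$$

If $P$ is a measure, only its absolutely continuous part enters the integral. Every set $B$ of velocities has $P(B)\le2U(B)+2S$. A column of low sharpness therefore cannot single out any small set of velocities.

The *evidence* in the network is the relative entropy

$$
E(t)=\int\big\langle\log(U/P)\big\rangle\,dx .
$$

Since $-\log r\ge2(1-\sqrt r)$, we have $\int S\,dx\le E$. A target $(1-w_0(x))U+w_0(x)\psi(v)$ has evidence at most $-\int\log(1-w_0)\,dx$, however narrow the probability density $\psi$ may be.

### 2.3 The Markov–Krein Correspondence

We use the following classical theorem (Krein and Nudel'man 1977; Kerov 1998). The identity

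$$
G(\zeta):=\int\frac{P(dv)}{\zeta-v}=\frac1{\zeta+1}\exp\int_{-1}^1\frac{\xi(v)\,dv}{\zeta-v},\qquad \operatorname{Im}\zeta>0, \tag{2}
$$

defines a bijection between probability measures $P$ on $[-1,1]$ and measurable functions $\xi:[-1,1]\to[0,1]$, taken up to null sets. It is weakly continuous in both directions, and $\xi(v)=-\pi^{-1}\arg G(v+i0)$ almost everywhere. We call $\xi$ the *phase* of $P$. Expanding Equation 2 at infinity gives $\int v\,P(dv)=-1+\int\xi\,dv$.

## 3 The Model

### 3.1 Bars

Suppose that the stimulus depends on one spatial coordinate and that $\epsilon=\gamma=0$. Integrating out the velocity component along the bar gives

$$
\partial_tP+v\,\partial_xP=\lambda P,\qquad x\in\mathbb R,\quad v\in[-1,1]. \tag{3}
$$

For bars, $P$, $v_0$ and $S$ refer to the remaining component. The background $U$ is replaced by its marginal $\rho(v)=\frac2\pi\sqrt{1-v^2}$. Its transform is $G_\rho(\zeta)=2(\zeta-\sqrt{\zeta^2-1})$, so

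$$
G_\rho(v+i0)=2e^{-i\pi\theta(v)},\qquad \theta(v)=\frac{\arccos v}{\pi}.
$$

A *solution* of Equation 3 is a family of probability measures, weakly continuous in $(x,t)\in\mathbb R\times[0,\infty)$, that satisfies the equation in distributions with a continuous gain $\lambda$.

### 3.2 Dots

In the plane we also allow imperfect wiring. In both places where $v$ appears as a coefficient in Equation 1, it may be replaced by a measurable function $\tilde v(v)\in V$ with $|\tilde v-v|\le\nu$. This includes finite banks of channels: take $\gamma=0$, with $\tilde v$ and $P$ constant on the cells of a partition of $V$.

Put $r=P/U$. Norms and inner products refer to the measure $U\,dv\,dx$. A normalized weak solution on $[0,T]$ is *regular* if:

- $r$ is bounded above and away from zero, and $r-1\in C([0,T];L^2)$;
- $\nabla_xr$ is bounded in $L^2\cap L^\infty$;
- $\nabla_vr\in L^2([0,T];L^2)$ when $\gamma>0$.

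Our estimates do not depend on the size of these bounds. If $\epsilon>0$, every normalized initial state with $r$ bounded above and away from zero and $r-1,\nabla_xr\in L^2\cap L^\infty$ has a regular solution for all time (Appendix A.3).

## 4 Results

### 4.1 Exact Prediction for Bars

The normalization disappears when a column is described by its phase.

**Theorem 1.** *Let $P$ solve Equation 3 with initial phase $\xi^0$. For every $t$ and almost every $(x,v)$,*

$$
\xi(x,v,t)=\xi^0(x-vt,v). \tag{4}
$$

*In particular, the solution is unique. Conversely, suppose that $\xi^0$ is $C^1$ in $x$ for almost every $v$ and that $\int\sup_x|\partial_x\xi^0|\,dv<\infty$. Then Equations 2 and 4 define a solution for all $t\ge0$.*

### 4.2 Single Bar With Occluder

Let the bar occupy $[0,L]$ when it disappears. For $0<b<L$, let $w(b,t)$ be the probability that the column at $x=v_0t+b$ assigns to the velocity $v_0$. Put $\theta_0=\theta(v_0)$.

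**Theorem 2.** *(a) Let $P$ be any solution of Equation 3 that initially equals $\rho$ for $x\notin[0,L]$. For all $t>0$, all $x$ and all $0<b<L$,*

$$
S(x,t)\le\frac{CL}{t},\qquad w(b,t)\le\frac2t\,b^{\theta_0}(L-b)^{1-\theta_0}, \tag{5}
$$

*where $C$ is an absolute constant.*

*(b) Let $w_0\in C^2(\mathbb R)$ satisfy $0<w_0<1$ on $(0,L)$ and vanish elsewhere. The initial state $(1-w_0)\rho+w_0\delta_{v_0}$ has a solution for all time, and for $0<b<L$,*

$$
\lim_{t\to\infty}t\,w(b,t)=2\,b^{\theta_0}(L-b)^{1-\theta_0}. \tag{6}
$$

Without the normalization term we would have $w(b,t)=w_0(b)$ forever. With it, the leading term retains nothing of $w_0$ except its support. A faint bar and a nearly certain one end up with the same prediction.

The limiting profile peaks at $b=\theta_0L$. This lies behind the centre of the bar by $(L/\pi)\arcsin|v_0|$. Burgi *et al.* used a target speed of 6 and a top speed of 10, corresponding to $v_0=0.6$. At that ratio, Equation 5 gives $w\le0.66/n$ once the bar has travelled $n$ times its own width.

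### 4.3 Single Dot With Occluder

We observe the track through the Gaussian window $m(x)=(2\pi)^{-1}e^{-|x|^2/2}$, whose width is our unit of length. The mean sharpness along the track is

$$
\bar S_T=\frac1T\int_0^T\!\!\int m(x-v_0t)\,S(x,t)\,dx\,dt .
$$

**Theorem 3.** *For all $\epsilon,\gamma,\nu\ge0$, every regular solution on $[0,T]$ satisfies*

$$
\bar S_T\le C\sqrt{E(0)\Big(\frac1T+\epsilon+\gamma^{1/3}+\nu\Big)}, \tag{7}
$$

*where $C$ depends only on $|v_0|<1$.*

Suppose that the network is precise enough for $\epsilon$, $\gamma^{1/3}$ and $\nu$ to be at most $1/T$. Holding a mean sharpness $a$ for time $T$ then requires initial evidence at least of order $a^2T$. The evidence carried by a dot of fixed size and strength is bounded, regardless of its tuning, so such a dot is lost.

The next result shows that this price is of the right order.

**Theorem 4.** *Let $\gamma=\nu=0$, $T\ge1$, $0\le\epsilon\le1/T$ and $1/T\le E\le T$. There is a regular solution with*

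$$
E(0)\le E,\qquad \bar S_T\ge c\sqrt{E/T},
$$

*where $c>0$ depends only on $|v_0|<1$.*

This solution has a narrow peak at $v_0$, surrounded by a faint and spatially extended pattern at other velocities. The pattern arrives at the target just in time to balance each column's sum, so the gain $\lambda$ is identically zero.

### 4.4 Subtractive Normalization

The linearized equation, with $\lambda U$ in place of $\lambda P$, does transport a sharply tuned target unchanged when there is no noise. However, its solution ceases to be a probability distribution.

**Proposition 5.** *Consider the linearized equation with $\epsilon=\gamma=\nu=0$. Start from $(1-w_0)U+w_0\delta_{v_0}$, where $w_0\in C_c^\infty(\mathbb R^2)$, $0\le w_0<1$ and $w_0\not\equiv0$. The density is negative on a nonempty open set of $(x,v,t)$.*

## 5 Discussion

Local division limits motion inertia independently of the noise in the prior. The mechanism is easy to describe. Background activity keeps flowing into the columns occupied by the target, and each renormalization takes a share from the target. For bars, Theorem 1 turns this into a geometric statement. At time $t$ a column's phase differs from the background only on a velocity interval of length $L/t$, and a phase must lie between 0 and 1. No encoding confined to the bar can get around this.

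The results have limits. We assume a uniform background and isotropic covariances, while the simulations of Burgi *et al.* used direction-dependent covariances and only 30 channels. For so coarse a bank Equation 7 says little, and we do not claim to reproduce their figures. In the plane with $\epsilon=0$, Theorem 3 applies for as long as a regular solution exists, and we have not proved global existence in that case. Theorem 4 uses extended initial states, so a compact dot may be lost faster than Equation 7 guarantees. Its exact rate remains open.

Finally, Equation 6 suggests a way to distinguish local division from normalization over the whole image. In the noiseless model, the late prediction for a hidden, sharply tuned bar scales with its width and is independent of its initial strength. The linear evolution of a joint distribution preserves that strength.

## Appendix

### A.1 Proof of Theorem 1

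Fix $\zeta$ with $\operatorname{Im}\zeta>0$. Put $D=\partial_t+\zeta\partial_x$ and $u=\int v\,P(dv)$. Define $\log G$ by Equation 2.

Write $\zeta=v+(\zeta-v)$, and use $\int P=1$ and $\int\xi=u+1$. For any weakly continuous family of probability measures this gives

$$
DG=\int\frac{(\partial_t+v\partial_x)P}{\zeta-v},\qquad
D\log G=\partial_xu+\int\frac{(\partial_t+v\partial_x)\xi}{\zeta-v}\,dv, \tag{A1}
$$

as distributions in $(x,t)$. After pairing with a real test function of $(x,t)$, each integral is the Stieltjes transform of a finite real measure. Such a transform tends to zero at infinity and determines the measure.

By the first identity, Equation 3 is equivalent to $DG=\lambda G$ for all $\zeta$. The function $G$ is continuous and nonzero, and $\lambda$ is continuous. Hence $DG=\lambda G$ is equivalent to $D\log G=\lambda$. To see this, mollify $G$ for one implication and $\log G$ for the other, apply the chain rule, and pass to the locally uniform limit.

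By the second identity, $D\log G=\lambda$ holds for all $\zeta$ exactly when

$$
\lambda=\partial_xu\quad\text{and}\quad(\partial_t+v\partial_x)\xi=0 .
$$

A bounded, weakly continuous solution of this transport equation is given by Equation 4. Two solutions with the same initial state therefore agree for almost every $x$, and for every $x$ by continuity.

For the converse, define $\xi$ by Equation 4. By dominated convergence it is weakly continuous, and $\partial_xu=\int\partial_x\xi^0(x-vt,v)\,dv$ is continuous. The equivalences above apply with $\lambda=\partial_xu$. ∎

### A.2 Proof of Theorem 2

Extend all phases by 1 on $(-\infty,-1)$ and by 0 on $(1,\infty)$. By Theorem 1,

$$
\xi(x,v,t)=\theta(v)\quad\text{for almost every }v\notin J:=[(x-L)/t,\;x/t]. \tag{A2}
$$

Weak continuity extends this from almost every $x$ to every $x$.

*Sharpness.* Let $I=J\cap[-1,1]$ have length $\ell\le L/t$. If $\ell=0$ then $S=0$. Otherwise let $I^*$ be the concentric interval of length $3\ell$. Equation 2 gives $G=G_\rho e^{\phi}$, where

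$$
\phi(\zeta)=\int_I\frac{(\xi-\theta)(v')}{\zeta-v'}\,dv'
$$

is analytic off $I$ and real on $\mathbb R\setminus I$. Outside $I$, the measure $P$ therefore has density $\rho e^\phi$. Using $e^{\phi/2}\ge1+\phi/2$, we get

$$
S\le2\int_{I^*}\rho\,dv-\int_I(\xi-\theta)(v')\int_{\mathbb R\setminus I^*}\frac{\rho(v)\,dv}{v-v'}\,dv' .
$$

The inner integral differs by at most $\max\rho$ from

$$
\int_\ell^\infty\frac{\rho(v'+p)-\rho(v'-p)}{p}\,dp .
$$

This is uniformly bounded, because $\rho$ is $\frac12$-Hölder continuous and supported in $[-1,1]$. Since $|\xi-\theta|\le1$, it follows that $S\le C\ell$.

*The ceiling.* Put $z=v-v_0$. The phase of $\delta_{v_0}$ is $1_{z<0}$, and $z(\xi-1_{z<0})\ge0$. Divide Equation 2 by its instance for $\delta_{v_0}$ and take absolute values:

$$
\eta\,|G(v_0+i\eta)|=\exp\Big(-\int\frac{|\xi(v_0+z)-1_{z<0}|\,|z|}{z^2+\eta^2}\,dz\Big). \tag{A3}
$$

As $\eta\downarrow0$ the left side tends to $P(\{v_0\})$. Monotone convergence gives

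$$
w=\exp\Big(-\int\frac{|\xi(v_0+z)-1_{z<0}|}{|z|}\,dz\Big). \tag{A4}
$$

For $\alpha_\pm>0$ define

$$
\Phi(\alpha_-,\alpha_+)=\int_{\mathbb R\setminus[-\alpha_-,\alpha_+]}\frac{|\theta(v_0+z)-1_{z<0}|}{|z|}\,dz+\theta_0\log\alpha_++(1-\theta_0)\log\alpha_- .
$$

Its partial derivatives are

$$
\frac{\theta(v_0-\alpha_-)-\theta_0}{\alpha_-}\quad\text{and}\quad\frac{\theta_0-\theta(v_0+\alpha_+)}{\alpha_+}.
$$

They are nonnegative, since $\theta$ is nonincreasing, and they are bounded near zero. Thus $\Phi$ has a finite limit $\Phi_0$ at $(0,0)$, and $\Phi\ge\Phi_0$.

Equation A3, applied to $\rho$, gives

$$
-\log|G_\rho(v_0+i\eta)|-\Phi(\eta,\eta)=\int|\theta(v_0+\eta p)-1_{p<0}|\Big(\frac{|p|}{1+p^2}-\frac{1_{|p|>1}}{|p|}\Big)dp .
$$

The kernel in parentheses is integrable and has integral zero on each half-line. The right side therefore tends to zero, and $e^{-\Phi_0}=|G_\rho(v_0+i0)|=2$.

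At $x=v_0t+b$, the interval $J$ corresponds to $\alpha_-=(L-b)/t$ and $\alpha_+=b/t$. Equations A2 and A4 give

$$
t\,w(b,t)=b^{\theta_0}(L-b)^{1-\theta_0}\,e^{-\Phi(\alpha_-,\alpha_+)}\,e^{-Q}, \tag{A5}
$$

where $Q\ge0$ is the part of the integral in Equation A4 over $[-\alpha_-,\alpha_+]$. This proves (a).

*Existence in (b).* Put $\omega=w_0/(2(1-w_0))$. The initial transform has boundary value $2(1-w_0)(v+\omega/z-i\sqrt{1-v^2})$. Hence

$$
\cot\pi\xi^0=\frac{v+\omega/z}{\sqrt{1-v^2}},\qquad
\pi|\partial_x\xi^0|=\frac{|\omega'|\,|z|\sqrt{1-v^2}}{z^2+2vz\omega+\omega^2}. \tag{A6}
$$

The last denominator is at least $(1-|v|)(z^2+\omega^2)$. Since $\omega\ge0$, Taylor's formula gives $\omega'^2\le2\|\omega''\|_\infty\,\omega$. Also $\omega^{1/2}|z|^{3/2}\le z^2+\omega^2$. Together these give

$$
|\partial_x\xi^0|\le \|\omega''\|_\infty^{1/2}\,|z|^{-1/2}(1-|v|)^{-1/2}.
$$

The right side is integrable in $v$, so Theorem 1 supplies the solution.

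*The limit in (b).* For large $t$, the substitution $z=p/t$ gives

$$
Q=\int_{b-L}^{b}\frac{|\xi^0(b-p,\,v_0+p/t)-1_{p<0}|}{|p|}\,dp .
$$

Inside the range of integration $\omega(b-p)>0$. By Equation A6, the integrand tends to zero for each $p\ne0$.

Near $p=0$, the value $\omega(b-p)$ is bounded below, so the numerator is $O(|p|/t)$. Elsewhere the integrand is at most $1/|p|$. Dominated convergence gives $Q\to0$, and Equation A5 gives Equation 6. ∎

### A.3 Existence of Regular Solutions

Let $\epsilon>0$ and $K_t=\exp t(\epsilon\Delta_x+\gamma\Delta_v)$. On each of $L^2$, $L^\infty$ and $L^\infty_xL^1_v$, the operator $K_t$ is a contraction and $\|\nabla_xK_t\|\le C(\epsilon t)^{-1/2}$. The equation

$$
r(t)=K_tr(0)+\int_0^tK_{t-\tau}\big(\lambda r-\tilde v\cdot\nabla_xr\big)\,d\tau,\qquad\lambda=\langle\tilde v\cdot\nabla_xr\rangle,
$$

has a local solution by contraction in the norm $\|r-1\|_{L^2\cap L^\infty}+\|\nabla_xr\|_{L^2\cap L^\infty}$.

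The function $n=\langle r\rangle-1$ solves $\partial_tn=\epsilon\Delta_xn+\lambda n$ with zero initial value, so it vanishes. With $\Lambda=\int_0^t\|\lambda\|_\infty$, the maximum principle gives

$$
e^{-\Lambda}\inf r(0)\le r\le e^{\Lambda}\sup r(0).
$$

Let $X(t)=\sup_x\langle|\nabla_xr|\rangle$. Since $|\lambda|\le X$ and $\langle|r|\rangle=1$,

$$
X(t)\le X(0)+C\int_0^t(\epsilon(t-\tau))^{-1/2}X(\tau)\,d\tau .
$$

Gronwall's lemma for weakly singular kernels bounds $X$, and hence $\lambda$ and $r$, on bounded time intervals. Then $\|\lambda r\|_p\le\|r\|_\infty\|\nabla_xr\|_p$ for $p=2,\infty$, and the same lemma bounds the contraction norm. The solution is therefore global. The usual $L^2$ energy estimate gives the bound on $\nabla_vr$.

### A.4 A Multiplier

From now on, $c$ and $C$ are positive constants depending only on $|v_0|$. Put $z=v-v_0$ and $\kappa=(1-|v_0|)/4$. A hat denotes the Fourier transform in $x$, so that $\hat m(k)=e^{-|k|^2/2}$.

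**Lemma.** *Let $0<s\le1$ and $\kappa s\le\sigma\le\kappa$. Put $\beta(v)=\min\{1,(|z|/\sigma-1)_+\}$. There are real functions $f(x,v)$ and $g(x,v)$ such that*

$$
\langle f\rangle=0,\qquad z\cdot\nabla_xf=sg-\beta m, \tag{A7}
$$

$$
\|f\|_2+\|g\|_2+\|\nabla_xf\|_2+s\|\nabla_vf\|_2\le Cs^{-1/2}, \tag{A8}
$$

$$
\|f\|_\infty+\|g\|_\infty+\|\nabla_xf\|_\infty\le C/\sigma. \tag{A9}
$$

*Proof.* Define

$$
\Gamma(k)=\Big\langle\frac{\beta}{s+iz\cdot k}\Big\rangle,\qquad a=\frac{\Gamma}{2\operatorname{Re}\Gamma},\qquad
\hat f_+=\frac{\beta a\hat m}{s-iz\cdot k},\qquad \hat f_-=\frac{\beta\bar a\hat m}{s+iz\cdot k}.
$$

Set $f=f_+-f_-$ and $g=f_++f_-$. These are real because $\Gamma(-k)=\overline{\Gamma(k)}$. The identities $a\bar\Gamma=\bar a\Gamma$ and $a+\bar a=1$ give Equation A7.

*Bounds on $a$.* Use coordinates $(p,p')$ for $z$ along and across $k$. The set $|p|\le\kappa$, $2\kappa\le|p'|\le3\kappa$ corresponds to velocities in $V$, and $\beta=1$ on it. Hence

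$$
\operatorname{Re}\Gamma\ge c\int_{-\kappa}^{\kappa}\frac{s\,dp}{s^2+p^2|k|^2}\ge\frac{c}{s+|k|}.
$$

For upper bounds, the formula for $G_\rho$ gives

$$
\frac1\pi\int_{|v|<R}\frac{dv}{\zeta+iv\cdot k}=\frac{2R^2}{\zeta+\sqrt{\zeta^2+R^2|k|^2}},\qquad\operatorname{Re}\zeta>0 .
$$

We also have $1-\beta=\sigma^{-1}\int_\sigma^{2\sigma}1_{|z|<R}\,dR$. With $\zeta=s-iv_0\cdot k$, it follows that

$$
\Gamma=\Gamma_0-\frac1\sigma\int_\sigma^{2\sigma}\frac{2R^2\,dR}{s+\sqrt{s^2+R^2|k|^2}},\qquad
\Gamma_0=\frac2{\zeta+\sqrt{\zeta^2+|k|^2}} .
$$

Now $\operatorname{Re}(\zeta^2+|k|^2)\ge s^2+(1-|v_0|^2)|k|^2$. The square root in $\Gamma_0$ thus has real part at least $c(s+|k|)$, and

$$
\operatorname{Re}(1/\Gamma_0)\ge c(s+|k|),\qquad|\nabla_k(1/\Gamma_0)|\le C. \tag{A10}
$$

Since $R\le1$, the integrand in the formula for $\Gamma$ is at most $2R/(s+|k|)$, and its gradient is at most $2R/(s+|k|)^2$. Therefore $|\Gamma|\le C/(s+|k|)$ and $|\nabla\Gamma|\le C/(s+|k|)^2$. With the lower bound on $\operatorname{Re}\Gamma$, this yields

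$$
|a|\le C,\qquad|\nabla a|\le C/|k|. \tag{A11}
$$

*The $L^2$ bounds.* Every one-dimensional marginal of $U$ has density at most $2/\pi$. Hence

$$
\big\langle|s+iz\cdot k|^{-2}\big\rangle\le\frac{2}{s|k|}.
$$

The function $(1+|k|^2)\hat m^2/|k|$ is integrable on $\mathbb R^2$, so Plancherel's theorem bounds $f$, $g$ and $\nabla_xf$. Since $|\nabla\beta|\le1/(\kappa s)$, we also have

$$
|\nabla_v\hat f_\pm|\le\frac{C(1+|k|)\,\hat m}{s\,|s+iz\cdot k|}.
$$

This completes Equation A8.

*The $L^\infty$ bounds.* Each of $f_\pm$ and $\partial_{x_j}f_\pm$ has the form

$$
\beta\int_0^\infty e^{-s\tau}\varphi(x\pm z\tau)\,d\tau .
$$

By Equation A11, the functions $\varphi$ satisfy $|\hat\varphi|\le Ce^{-|k|^2/4}$ and $|\nabla\hat\varphi|\le C|k|^{-1}e^{-|k|^2/4}$. Since $|z|\ge\sigma$ wherever $\beta\ne0$, it suffices to bound the integral of $|\varphi|$ over any line.

Rotate so that the line is $x_2=\text{const}$. Carlson's inequality on $\mathbb R$ states that $\|h\|_1^2\le C\|\hat h\|_2\|\hat h'\|_2$. Applying it in $x_1$ for each $k_2\neq0$ gives

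$$
\int|\varphi|\,dx_1\le C\int\|\hat\varphi(\cdot,k_2)\|_2^{1/2}\,\|\partial_1\hat\varphi(\cdot,k_2)\|_2^{1/2}\,dk_2
\le C\int|k_2|^{-1/4}e^{-k_2^2/4}\,dk_2\le C .
$$

This proves Equation A9. ∎

### A.5 Proof of Theorem 3

Write $y=\log r$, $E=E(0)$ and $s=1/T+\epsilon+\gamma^{1/3}+\nu$. For a regular solution the chain rule gives, weakly,

$$
\partial_ty+\tilde v\cdot\nabla_xy=\epsilon\Delta_xy+\gamma\Delta_vy+F+\lambda,\qquad F=\epsilon|\nabla_xy|^2+\gamma|\nabla_vy|^2. \tag{A12}
$$

Since $\langle r\rangle=1$, we have $E(t)=\int\langle e^y-1-y\rangle\,dx$. Test the equation for $r$ against $1-1/r$. The transport term integrates to zero, and the gain contributes $\int\lambda\langle r-1\rangle\,dx=0$. Thus

$$
E(t)+\int_0^t\!\!\int\langle F\rangle\,dx\,d\tau=E. \tag{A13}
$$

In particular $\bar S_T\le\min(2,E)$, which proves the theorem if $E\le s$ or $E\ge1/s$.

Assume now that $s<E<1/s$. Apply the Lemma with $\sigma=\kappa\sqrt{Es}$, and put

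$$
\tilde g=g+s^{-1}(\tilde v-v)\cdot\nabla_xf .
$$

Because $\nu\le s$, the function $\tilde g$ obeys the same bounds as $g$. It satisfies $(\tilde v-v_0)\cdot\nabla_xf=s\tilde g-\beta m$.

Evaluate $f$, $\tilde g$ and $m$ at $x-v_0t$, and test Equation A12 against $f$. The gain drops out, because it does not depend on $v$ and $\langle f\rangle=0$. We obtain

$$
-\int_0^T(\beta m,y)\,dt=\big[(f,y)\big]_0^T+\int_0^T\Big\{-s(\tilde g,y)+\epsilon(\nabla_xf,\nabla_xy)+\gamma(\nabla_vf,\nabla_vy)-(f,F)\Big\}dt. \tag{A14}
$$

We have $e^y-1-y\ge\frac13\min(y^2,|y|)$. Splitting at $|y|=1$ shows that, for $h=f$ or $h=\tilde g$,

$$
|(h,y)|\le\sqrt{3E}\,\|h\|_2+3E\,\|h\|_\infty\le C\sqrt{E/s}.
$$

By Cauchy–Schwarz and Equations A8 and A13, the two diffusion terms contribute at most

$$
C\big(\sqrt{\epsilon T}+s^{-1}\sqrt{\gamma T}\big)\sqrt{E/s}\le C\sqrt{sT}\,\sqrt{E/s}.
$$

The term containing $F$ contributes at most $\|f\|_\infty E\le C\sqrt{E/s}$. Since $sT\ge1$, the right side of Equation A14 is at most $CsT\sqrt{E/s}=CT\sqrt{Es}$.

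On the left side, use $-y\ge2(1-\sqrt r)$:

$$
\langle-\beta y\rangle\ge2\langle\beta(1-\sqrt r)\rangle\ge S-2\langle1-\beta\rangle\ge S-8\sigma^2 .
$$

Therefore $\bar S_T\le C\sqrt{Es}+8\kappa^2Es\le C\sqrt{Es}$. ∎

### A.6 Proof of Theorem 4

The construction is a form of the filtered backprojection used in tomography. Let $\psi$ be the uniform probability density on $|z|<\kappa/T$, and let $\Psi$ be its one-dimensional marginal. Then $\Psi$ is even, is supported in $|p|\le\kappa/T$, and is at most $CT$. Let $\chi$ be the uniform probability density on $\kappa\le|p|\le2\kappa$. Define

$$
\hat q(k,v)=\hat m(k)\,\Psi(z\cdot n)\,\chi(z\cdot n^\perp),\qquad n=k/|k| .
$$

This is real and even in $k$, so $q$ is real. It is supported in $\kappa\le|z|\le3\kappa$.

For each such $z$, the directions $n$ with $|z\cdot n|\le\kappa/T$ have measure at most $2\pi/T$. Fourier inversion and Plancherel's theorem give

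$$
\|q\|_\infty+\|\nabla_xq\|_\infty\le C,\qquad\|q\|_2^2+\|\nabla_xq\|_2^2\le CT .
$$

Let $\delta=c_1\sqrt{E/T}$, with $c_1$ small and depending only on $|v_0|$. Define

$$
P(x,v,t)=U+\delta\,\big[e^{\epsilon t\Delta_x}(m\psi-q)\big](x-vt,v).
$$

Since $\delta\le c_1$, we have $P\ge U/2$.

For each $k$, the densities $\psi(z)$ and $\Psi(z\cdot n)\chi(z\cdot n^\perp)$ have the same marginal along $n$. Consequently

$$
\int e^{-iv\cdot kt}(\hat m\psi-\hat q)\,dv=0\quad\text{for all }t,
$$

and so $\int P\,dv=1$. By construction $\partial_tP+v\cdot\nabla_xP=\epsilon\Delta_xP$. Integrating this over $v$ gives $\lambda=0$. Thus $P$ is a regular solution of Equation 1.

To bound the evidence, use $r-1-\log r\le r-1$ on the support of $\psi$, where $r\ge1$. Elsewhere use $r-1-\log r\le(r-1)^2$, valid for $r\ge\frac12$. Since $E\ge1/T$,

$$
E(0)\le\delta+C\delta^2T\le(c_1+Cc_1^2)E\le E .
$$

Finally, let $t\le T$, $|x-v_0t|\le1$ and $|z|<\kappa/T$. Then $|x-vt|\le2$ and $\epsilon t\le1$, so $r-1\ge c\,\delta T^2$. As $\delta T^2\ge c_1$, it follows that $(\sqrt r-1)^2\ge c\,\delta T^2$ with a smaller $c$. These velocities have $U$-measure $\kappa^2/T^2$. Hence $S=\langle(\sqrt r-1)^2\rangle\ge c\,\delta$ at all such $(x,t)$, and $\bar S_T\ge c\sqrt{E/T}$. ∎

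### A.7 Proof of Proposition 5

In the frame of the target, the solution is $w_0\delta_{v_0}+U(1+h)$, where

$$
\partial_t\hat h+iz\cdot k\,\hat h=\hat\lambda=\langle iz\cdot k\,\hat h\rangle,\qquad\hat h(0)=-\hat w_0 .
$$

For each $k$ this is a bounded linear differential equation in the continuous functions of $v$. It preserves $\langle\hat h\rangle=-\hat w_0$.

The norm $N=\langle|\hat h|^2\rangle^{1/2}$ satisfies $NN'\le|\hat\lambda||\hat w_0|\le2|k|N|\hat w_0|$. Hence $N\le|\hat w_0|(1+2|k|t)$, and then $|\hat h|\le|\hat w_0|(1+2|k|t)^2$. So $h$ is continuous and has a Laplace transform in $t$ for every $s>0$.

The Laplace transform of $\hat h$ has the form $A(k,s)/(s+iz\cdot k)$. Averaging over $v$ gives $A\Gamma_0=-\hat w_0/s$. Evaluating at $z=0$ and using Equation A10, we find

$$
\int_0^\infty e^{-st}\!\int w_0(x)\,h(x,v_0,t)\,dx\,dt=-\frac1{4\pi^2s^2}\int|\hat w_0|^2\operatorname{Re}\frac1{\Gamma_0}\,dk\le-\frac c{s^2}\int|k||\hat w_0|^2\,dk .
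$$

If $h\ge-1$ everywhere, the left side would be at least $-s^{-1}\int w_0\,dx$. This is impossible for small $s$. Thus $h<-1$ at some point, and by continuity on an open set. ∎
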